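# One Extra Cycle Makes Christmas Trees Universal for Structural Target Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peruzzo, Baggio and Ticozzi proposed Christmas trees as a simple setting in which to understand structural target controllability. We show that these trees already contain the whole problem. Every structured network can be converted in polynomial time into an elementary Christmas tree with cycles of length two, plus a single self-loop. A set of nodes is structurally target controllable in the network exactly when its image, together with a fixed base set, is so in the tree. The construction also encodes the rows of any symbolic matrix whose entries are affine forms with integer coefficients. Consequently, deciding structural target controllability on these trees is polynomial-time equivalent to Edmonds' problem. Moreover, for some of these trees the controllable sets are not the linkable sets of any auxiliary graph. Without the extra cycle, a bipartite matching gives a necessary and sufficient condition.

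## I. Introduction

A large network is usually known through its interconnection graph rather than through the values of its parameters, and often only some of its nodes need to be steered. Structural target controllability asks whether these nodes can be steered for almost all parameter values. When every node is a target, Lin's theorem answers the question in terms of cacti [2]. For general target sets, the search for a comparable characterization goes back at least to Murota and Poljak [3].

Peruzzo, Baggio and Ticozzi [1] approached the question through Christmas trees, which are directed trees decorated with disjoint cycles. They proved a sufficient condition for the *elementary* ones, whose cycles have equal length and are not nested. They asked for a complete characterization, first for elementary and then for general Christmas trees, expecting this to lead towards general networks.

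We show that this expectation holds literally: a complete characterization for Christmas trees would be one for all networks. A single cycle added to an elementary tree is enough to bring in the full difficulty of the problem.

**Contribution.** The main result is a universality theorem (Theorem 2). It applies to Christmas trees with one cycle of length $s$ and all other cycles of length $r$, whenever $r$ does not divide $s$. It also applies for every $r$ if $s$ exceeds a polynomial bound in the size of the instance. It has three consequences.

1. Trees with $r=2$ and $s=1$ reproduce, relative to a fixed base set, the generic rank of every target set of any given network (Corollary 1).
2. As soon as two cycle lengths are allowed, structural target controllability of Christmas trees is polynomial-time equivalent to Edmonds' problem (Corollary 2).
3. The matroids of controllable sets of Christmas trees have as minors exactly the matroids representable over $\mathbb Q$. This excludes, with no complexity assumption, every criterion based on matchings or disjoint paths in an auxiliary graph that does not depend on the target set (Corollary 3).

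To show that the extra cycle is responsible, we also characterize the controllable sets of elementary trees by a matching (Theorem 1). Together, these results give a dichotomy, by the set of allowed cycle lengths, for Christmas trees without nested cycles.

**Organization.** Sec. II fixes the setting and Sec. III discusses earlier work. Sec. IV treats Christmas trees without nested cycles. Sec. V proves the universality theorem and its corollaries. Sec. VI concludes.

**Notation.** Calligraphic letters denote sets, and $[M]_{\mathcal I,:}$ is the submatrix of $M$ with rows in $\mathcal I$. The rank of a polynomial matrix is taken over the field of rational functions. Integer matrix entries are written in binary.

## II. Preliminaries

Let
$$\Sigma:\quad \dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},$$
be a structured system: each entry of $A$ and $B$ is zero or an independent parameter. Its graph has $m$ input nodes, state nodes $\mathcal X=\{1,\dots,n\}$, and one weighted edge per parameter. As in [1], a *path* may repeat nodes, and its weight is the product of its edge weights. A *stem* is a path from an input node with no repeated node. The system is *input accessible* if every state node ends a stem.

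Let $\mathbb F$ be the field of rational functions over $\mathbb Q$ in the edge weights. For $\mathcal T\subseteq\mathcal X$, put
$$\rho_\Sigma(\mathcal T)=\operatorname{rank}_{\mathbb F}\,[B\ \ AB\ \cdots\ A^{n-1}B]_{\mathcal T,:}.$$
This is also the rank for almost all real weights.

**Definition 1.** The set $\mathcal T$ is *structurally target controllable* if $\rho_\Sigma(\mathcal T)=|\mathcal T|$. These sets are the independent sets of a matroid, which we call the *target matroid* of $\Sigma$.

If $m=1$, associate with each node $t$ the series
$$f_t(z)=\sum_{\ell\ge1}[A^{\ell-1}B]_t\,z^\ell .$$
Its $\ell$-th coefficient is the total weight of the paths of length $\ell$ from the input to $t$. By the Cayley–Hamilton theorem,
$$\rho_\Sigma(\mathcal T)=\dim_{\mathbb F}\operatorname{span}\{f_t:t\in\mathcal T\}.\tag{1}$$

*Edmonds' problem* [12] asks, given square integer matrices $M_0,\dots,M_k$, whether $\det(M_0+\theta_1M_1+\dots+\theta_kM_k)$ is a nonzero polynomial. The next notion covers both these matrices and controllability matrices.

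**Definition 2 (Linear circuit).** A *linear circuit* of size $D$ is a list $\psi_1,\dots,\psi_D$ of linear forms in $y_1,\dots,y_q$ over $\mathbb Z[\theta_1,\dots,\theta_k]$. It starts with $\psi_i=y_i$ for $i\le q$, and each later $\psi_i$ is
$$\psi_a+\psi_b,\qquad -\psi_a,\qquad\text{or}\qquad \theta_l\psi_a,\qquad\text{with } a,b<i.$$
The circuit *computes* a $p\times q$ matrix $M(\theta)$ if the entries of $M(\theta)y$ occupy $p$ distinct designated positions of the list. Discarding unused indeterminates, we assume $k\le D$.

A matrix $M_0+\sum_l\theta_lM_l$ has a circuit of polynomial size, since integer multiples can be formed by repeated doubling. So does $[B\ AB\ \cdots\ A^{n-1}B]$, by Horner's rule. Both circuits can be written down in polynomial time.

## III. Structural target controllability and existing results

In an input-accessible system, a target set covered by disjoint stems and cycles is structurally target controllable [4]. In a directed tree, a set is structurally target controllable exactly when its nodes have distinct distances from the input [5]. A matching between targets and path lengths is necessary [6] but not sufficient [1].

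Exact criteria exist for symmetric state matrices [7] and under diagonalizability assumptions [8]. The general case is described as a long-standing open problem in [9]. A polynomial-time test for a related, network-respecting notion appears in [10].

The closest hardness result is due to Zhang and Zhou [11]. They reduce Edmonds' problem to structural controllability when one parameter may occur in many entries of the system matrices. That freedom is not available here: every edge has its own parameter, and in a Christmas tree every node ends exactly one stem.

Edmonds' problem has a randomized polynomial-time algorithm [13]. The obstacle to a combinatorial characterization is the following.

**Proposition 1 (Kabanets and Impagliazzo [14]).** If the instances of Edmonds' problem with identically zero determinant form a language in NP, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas.

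Several proposed conditions, including those of [5] and [6], share a common form. A *linking criterion* for $\Sigma$ consists of a finite directed graph containing a copy of $\mathcal X$, and a set of source vertices, both independent of $\mathcal T$. It must declare $\mathcal T$ structurally target controllable, correctly, exactly when $|\mathcal T|$ vertex-disjoint paths lead from the sources to $\mathcal T$. Thus $\Sigma$ has a linking criterion exactly when its target matroid is a *gammoid*.

**Proposition 2 (see [15]).** Every minor of a gammoid is a gammoid. The cycle matroid of $K_4$ is representable over $\mathbb Q$ and is not a gammoid.

The general idea of encoding arithmetic by dependence relations comes from von Staudt's constructions and Mnëv's universality theorem [16]. Sec. V carries out such an encoding using only the depths of the targets in a tree.

## IV. Unnested Christmas trees

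**Definition 3 ([1]).** A *Christmas tree* is a single-input, input-accessible system whose cycles are pairwise node-disjoint, in which one node of each cycle has in-degree 2 and every other state node has in-degree 1. A node is *backward-connected* to a cycle if it lies on that cycle or can be reached from it.

We call the tree *unnested* if no node is backward-connected to two cycles. It is *elementary* if it is unnested and its cycles have a common length.

Write $\ell(t)$ for the distance from the input to $t$, called the *depth* of $t$. Write $r_c$ and $\alpha_c$ for the length and the weight of a cycle $c$. The $\alpha_c$ are algebraically independent over $\mathbb Q$, because the cycles are disjoint.

A path from the input to $t$ consists of the unique stem ending in $t$, with complete turns around cycles inserted. Hence, in an unnested tree and up to a nonzero factor in $\mathbb F$,
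$$f_t=\frac{z^{\ell(t)}}{1-\alpha_cz^{r_c}}\ \text{ if $t$ is backward-connected to } c,\qquad f_t=z^{\ell(t)}\ \text{ otherwise.}\tag{2}$$
These factors do not affect (1), and we drop them.

Fix a target set $\mathcal T$. A *strand* is a maximal nonempty set of targets that are backward-connected to the same cycle $c$ and have congruent depths modulo $r_c$. List the depths in a strand as $\ell_1\le\dots\le\ell_k$. Each consecutive pair defines a *gap* of $c$ and a polynomial,
$$I=\{\ell_i,\ \ell_i+r_c,\ \dots,\ \ell_{i+1}-r_c\},\qquad g_I=\sum_{\ell\in I}\alpha_c^{(\ell-\ell_i)/r_c}z^\ell .$$
The gap is empty if $\ell_i=\ell_{i+1}$. A target $t$ that is backward-connected to no cycle defines the *cycle-free* gap $I=\{\ell(t)\}$, with $g_I=z^{\ell(t)}$. Gaps are counted with multiplicity, and the gaps of any one cycle are pairwise disjoint.

Let $\sigma(\mathcal T)$ be the number of strands, so that there are $|\mathcal T|-\sigma(\mathcal T)$ gaps. Let $\nu(\mathcal T)$ be the largest number of gaps that have distinct representatives.

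**Lemma 1 (Reduction to gaps).** In an unnested Christmas tree,
$$\rho_\Sigma(\mathcal T)=\sigma(\mathcal T)+\dim\operatorname{span}\{g_I\}.$$

*Proof.* Consecutive targets $t,t'$ of a strand satisfy
$$f_t-\alpha_c^{(\ell(t')-\ell(t))/r_c}f_{t'}=g_I .$$
So the span in (1) is generated by the $g_I$ and one series per strand. It suffices to show that the latter series are independent modulo polynomials.

Suppose that a combination $\sum_c q_c(z)/(1-\alpha_cz^{r_c})$ of them is a polynomial. The denominators are pairwise coprime, since a common root would give $\alpha_c^{r_d}=\alpha_d^{r_c}$. Hence $1-\alpha_cz^{r_c}$ divides $q_c$. The exponents in $q_c$ are pairwise incongruent modulo $r_c$, and reduction modulo $1-\alpha_cz^{r_c}$ sends $z^{ar_c+b}$ to $\alpha_c^{-a}z^b$. Therefore $q_c=0$. ∎

**Theorem 1 (Matching condition).** In an unnested Christmas tree,
$$\sigma(\mathcal T)+\tfrac12\nu(\mathcal T)\ \le\ \rho_\Sigma(\mathcal T)\ \le\ \sigma(\mathcal T)+\nu(\mathcal T).$$
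In an elementary Christmas tree the upper bound is an equality. In that case, $\mathcal T$ is structurally target controllable if and only if its gaps have distinct representatives.

*Proof.* Let $G$ be the matrix whose rows are the coefficient vectors of the $g_I$. Row $I$ has support $I$, so $\operatorname{rank}G\le\nu(\mathcal T)$. With Lemma 1, this gives the upper bound.

*Lower bound.* Process the cycle-free gaps first, and then the other gaps cycle by cycle. Let each gap take its smallest unused element, if it has one. The resulting matching is maximal, so it has size at least $\nu(\mathcal T)/2$.

Consider the minor of $G$ on the matched rows and columns. Its cycle-free rows are distinct canonical vectors, and we remove them with their columns. Expand along the rows of the first cycle $c$. The greedy choice is the only one that gives the lowest power of $\alpha_c$. Its complementary minor is of the same kind and does not involve $\alpha_c$. By induction, the minor is nonzero.

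*Elementary trees.* Let $r$ be the common cycle length, with $r=1$ if there are no cycles. We show by induction on the number of gaps that the minor of $G$ on any family of gaps, and on any set $\mathcal J$ of distinct representatives for them, is nonzero.

This minor splits according to residues modulo $r$, so we may assume that only one residue occurs. Each gap then meets the ordered set $\mathcal J$ in an interval of $\mathcal J$, and we identify the gap with that interval. If all gaps are cycle-free, the minor is $\pm1$. Otherwise, let $I_1<\dots<I_k$ be the gaps in the family that belong to some cycle $c$.

Call $a\in I_1\times\dots\times I_k$ *feasible* if the remaining gaps have distinct representatives in $\mathcal J\setminus\{a_1,\dots,a_k\}$. A feasible $a$ exists by assumption. Every union of intervals splits into disjoint maximal intervals. So, by Hall's theorem, $a$ is feasible exactly when
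$$|\{i:a_i\in W\}|\le |W|-n(W)\quad\text{for every interval $W$ of }\mathcal J,\tag{3}$$
where $n(W)$ counts the remaining gaps contained in $W$.

Let $a,b$ be feasible, let $a\vee b$ be their componentwise maximum, and put $F_a(x)=|\{i:a_i\le x\}|$. Both sequences are increasing, so $F_{a\vee b}=\min(F_a,F_b)$. Take $W=\mathcal J\cap(x,y]$, and assume by symmetry that $F_a(x)\le F_b(x)$. Then
$$F_{a\vee b}(y)-F_{a\vee b}(x)\le F_a(y)-F_a(x).$$
Thus $a\vee b$ satisfies (3). It follows that a unique feasible $a^*$ maximizes $\sum_i a_i$.

Expand the minor along the rows $I_1,\dots,I_k$. The term indexed by $a$ is $\pm\alpha_c^{(\sum_i a_i-\mathrm{const})/r}$ times a minor free of $\alpha_c$. That minor vanishes when $a$ is infeasible, and it is nonzero for $a^*$ by induction. The highest power of $\alpha_c$ therefore survives. ∎

**Example 1.** The set $\{2,6,8,12\}$ in [1, Fig. 3] is not detected by the condition of [1]. It has two strands, each with the gap $\{2,4\}$, so Theorem 1 shows that it is structurally target controllable. In [1, Example 1], targets 4 and 5 create an empty gap, which explains the loss of rank observed there. △

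**Example 2.** Consider an unnested tree with two branches. One carries a self-loop of weight $\beta$ and targets at depths $1,3,5$. The other carries a 2-cycle of weight $\alpha$ and targets at depths $1,2,5,6$. Both cycles pass through the node of depth 1 of their branch.

The gaps $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$ have distinct representatives. Nevertheless,
$$g_{\{1,2\}}+\alpha\, g_{\{3,4\}}=z(1+\beta z)(1+\alpha z^2)=g_{\{1,3\}}+\beta\, g_{\{2,4\}},$$
so the targets are not structurally target controllable. △

In Example 2, the 2-cycle acts with the same weight on even and on odd depths, and the self-loop couples the two. The next section shows that this mechanism can carry out any linear circuit.

## V. Target controllability of Christmas trees with one extra cycle

**Definition 4.** A Christmas tree has *type $(r,s)$* if it is unnested, one of its cycles has length $s$, and all the others have length $r$.

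The main theorem rests on three lemmas about an auxiliary system. Fix integers $\mu\ge2$ and $h,N\ge1$, and call $0,\dots,\mu-1$ *registers*. In a field of characteristic zero, take elements $\alpha_0,\dots,\alpha_{\mu-1}$ that are algebraically independent over $\mathbb Q$. Take also an element $\delta$ such that
$$\chi(z)=z^h-\delta$$
vanishes at no $\alpha_c$. The *twin system* is
$$\begin{aligned}
x_c(j)&=\alpha_c\,x_c(j-1)+v_j,\\
x'_c(j)&=\alpha_c\,x'_c(j-1)+v'_j,\\
\eta(j)&=\delta\,\eta(j-h)+v'_j-v_j,
\end{aligned}\qquad 1\le j\le N,\tag{4}$$
where all quantities are zero for $j\le0$.

A *sample* is one of $v_j,\ v'_j,\ x_c(j),\ x'_c(j),\ \eta(j)$, viewed as a linear form in the $2N$ inputs. A *test* is an equation that sets one sample to zero. Each test will later become one target node.

The copy $x$ serves as a memory, while the copy $x'$ is used to shape its input. The system is *at rest* at time $j$ if
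$$x'(j)=0,\qquad \eta(j)=\dots=\eta(j-h+1)=0 .$$
The *content* of register $c$ is
$$X_c=\frac{x_c}{\kappa_c},\qquad \kappa_c=-\alpha_c^{\mu}\,\chi(\alpha_c)\prod_{e\ne c}(\alpha_c-\alpha_e)\neq0 .$$
A register is *empty* if its content is zero.

Put $L=2\mu+h$ and $\Lambda=\operatorname{diag}\{\alpha_0^L,\dots,\alpha_{\mu-1}^L\}$. For a nonempty set $\mathcal S$ of registers, let $b_{\mathcal S}$ be the vector of divided-difference weights:
$$[b_{\mathcal S}]_d=\prod_{e\in\mathcal S\setminus\{d\}}\frac1{\alpha_d-\alpha_e}\quad(d\in\mathcal S),\qquad [b_{\mathcal S}]_d=0\quad(d\notin\mathcal S).$$

Although every input acts on all registers, tests can confine its net effect to $\mathcal S$.

**Lemma 2 (Addressing registers).** Suppose that the system is at rest at some time, with contents $X$. For each nonempty $\mathcal S$, there are $2L-1$ tests on the next $L$ steps with the following property. For every value $\lambda$ of one designated input, exactly one choice of the remaining $2L-1$ inputs passes the tests. The system is then at rest again, with contents
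$$\Lambda X+\lambda\, b_{\mathcal S}.\tag{5}$$

*Proof.* Number the steps $1,\dots,L$ and put $K=\mu+h$. The tests are:

- (a) $v_j=0$ for $1\le j\le K$;
- (b) $v'_j=0$ for $1\le j<|\mathcal S|$;
- (c) $x'_d(K)=0$ for $d\notin\mathcal S$;
- (d) $\eta(j)=0$ for $\mu<j\le L$;
- (e) $x'_d(L)=0$ for all $d$.

Their number is $K+(|\mathcal S|-1)+(\mu-|\mathcal S|)+K+\mu=2L-1$.

Let $Q(z)=\sum_{j=1}^Kv'_jz^{K-j}$. Since the system starts at rest, $x'_d(K)=Q(\alpha_d)$. Under (a), for $0\le i<h$,
$$\eta(K-i)=\sum_{a\ge0:\ K-i-ah\ge1}\delta^a\,v'_{K-i-ah}.$$
This is the coefficient of $z^i$ in the remainder of $Q$ modulo $\chi$. So the first $h$ tests in (d) say that $\chi$ divides $Q$. The tests (c) say that $Q(\alpha_d)=0$ for $d\notin\mathcal S$, and (b) says that $\deg Q\le K-|\mathcal S|$. Together, these conditions are equivalent to
$$Q(z)=\lambda\,\chi(z)\prod_{d\notin\mathcal S}(z-\alpha_d),\qquad\lambda=v'_{|\mathcal S|}.$$

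The other tests in (d) say that $v_j=v'_j$ for $K<j\le L$. The tests (e) read
$$\sum_{j=K+1}^{L}\alpha_d^{L-j}v'_j=-\alpha_d^\mu\, Q(\alpha_d)\qquad\text{for all }d.$$
This is a nonsingular $\mu\times\mu$ Vandermonde system, so it determines the remaining inputs. The last $\mu$ inputs of the two copies agree, and therefore
$$x_d(L)=\alpha_d^Lx_d(0)-\alpha_d^\mu Q(\alpha_d)=\alpha_d^Lx_d(0)+\lambda\,\kappa_d\,[b_{\mathcal S}]_d .$$
This is (5). By (d) and (e), the system ends at rest. ∎

We call these $L$ steps, with their tests, an *open round*. One more test determines $\lambda$ and gives a *closed round*. A closed round has $2L$ tests and exactly one admissible input for each initial $X$. We use two kinds.

- The test $v'_{|\mathcal S|}=0$ forces $\lambda=0$. This *idle round* maps $X$ to $\Lambda X$.
- For $c\in\mathcal S$, the test $x_c(L)=0$ gives the map $X\mapsto E_{\mathcal S,c}\,\Lambda X$, where
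$$E_{\mathcal S,c}X=X-\frac{X_c}{[b_{\mathcal S}]_c}\,b_{\mathcal S}.$$

For distinct registers $c,d,e$, put
$$\phi(c,d;e)=\frac{\alpha_c-\alpha_e}{\alpha_d-\alpha_e}.$$
The maps $E_{\mathcal S,c}$ with $|\mathcal S|\le3$ are called *instructions*. Each of them empties register $c$. Substituting $b_{\mathcal S}$ gives their effect on the other registers:

| Instruction | $\mathcal S$ | Effect on the other registers |
|---|---|---|
| erase $c$ | $\{c\}$ | none |
| move $c$ to $d$ | $\{c,d\}$ | adds $X_c$ to $X_d$ |
| split $c$ into $d,e$ | $\{c,d,e\}$ | adds $\phi(c,d;e)X_c$ to $X_d$, and $\phi(c,e;d)X_c$ to $X_e$ |

Every round also applies the drift $\Lambda$, which scales the registers by independent factors and would destroy exact cancellations. We remove it by making each content spend the same time in every register.

**Lemma 3 (Removing the drift).** Let $\mathcal Z=\{X:X_0=0\}$ and $\gamma=\prod_c\alpha_c^{2L(\mu-1)}$. For every instruction $E$ that does not involve register $0$, there is a sequence of $2\mu(\mu-1)$ closed rounds that maps each $X\in\mathcal Z$ to $\gamma EX\in\mathcal Z$.

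*Proof.* Read register indices modulo $\mu$. For $t=1,\dots,\mu(\mu-1)$, let *beat $t$* consist of an idle round followed by the round that moves $t$ to $t-1$. A beat thus applies $\Lambda^2$ and then the move. Starting from $X\in\mathcal Z$, register $t-1$ is empty before beat $t$, so contents are never merged.

Follow the content that starts in register $i\in\{1,\dots,\mu-1\}$. It is moved in the beats
$$i,\quad i+(\mu-1),\quad\dots,\quad i+(\mu-1)^2 ,$$
and these $\mu$ moves return it to $i$. It is subject to the drift of each register other than $i$ for $\mu-1$ beats. It is subject to the drift of register $i$ for the first $i$ beats and the last $\mu-1-i$ beats, again $\mu-1$ in total. It is therefore multiplied by $\gamma$, and the beats act on $\mathcal Z$ as the scalar $\gamma$.

Omit the very first idle round, and let $R$ be the map of the remaining rounds. Then $R\Lambda=\gamma$ on $\mathcal Z$. Since $\Lambda\mathcal Z=\mathcal Z$, we get $R=\gamma\Lambda^{-1}$ on $\mathcal Z$. Appending the round with map $E\Lambda$ gives $\gamma E$. ∎

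**Lemma 4 (Running a circuit).** Let the $p\times q$ matrix $M(\theta)$ be computed by a linear circuit of size $D$, and let $h\ge1$. In time polynomial in $D$ and $h$, one can compute integers $\mu=O(D)$ and $N=O(D^3(D+h))$, a list of $2N-q$ tests, and distinct registers $c_1,\dots,c_p$, such that the following holds for all $\alpha_c$ and $\delta$ as above.

1. The tests include every equation $x'_c(N)=0$ and no equation $x_c(N)=0$.
2. The tests are linearly independent.
3. For every $\mathcal I\subseteq\{1,\dots,p\}$, the samples $x_{c_i}(N)$ with $i\in\mathcal I$, restricted to the solution space of the tests, span a space of dimension $\operatorname{rank}[M]_{\mathcal I,:}$.

*Proof.* Take $\mu=k+D+5$. Register $0$ is reserved for Lemma 3. Registers $1,\dots,k+3$ are *work registers*, and the other $D+1$ are *data registers*. Each procedure below uses a bounded number of instructions, and begins and ends with all work registers empty.

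*Scaling.* Let $a$ be a data register and let $c,d,e$ be distinct work registers. Move $a$ to $c$, split $c$ into $d,e$, erase $e$, and move $d$ to $a$. This multiplies $X_a$ by $\phi(c,d;e)$. The identities
$$\phi(d,c;e)=\phi(c,d;e)^{-1},\qquad \phi(1,2;3)\,\phi(2,3;1)\,\phi(3,1;2)=-1$$
show that we can also divide by these factors and change signs. In particular, we can multiply by
$$\vartheta_l=\phi(l+3,1;2)=\frac{\alpha_{l+3}-\alpha_2}{\alpha_1-\alpha_2},\qquad l=1,\dots,k.$$
Together with $\alpha_1$ and $\alpha_2$, the $\vartheta_l$ generate a field of transcendence degree $k+2$ over $\mathbb Q$. They are therefore algebraically independent.

*Copying.* Let $a,a'$ be data registers with $a'$ empty. Move $a$ to $1$, split $1$ into $2,3$, move $2$ to $a$, and move $3$ to $a'$. Then divide $X_a$ by $\phi(1,2;3)$ and $X_{a'}$ by $\phi(1,3;2)$. Both registers now hold the original content of $a$.

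*Evaluating the circuit.* Assign one data register to each $\psi_i$ and keep one spare. To form $-\psi_a$ or $\theta_l\psi_a$, copy $\psi_a$ into the new register and scale it by $-1$ or $\vartheta_l$. To form $\psi_a+\psi_b$, copy $\psi_a$ into the new register, copy $\psi_b$ into the spare, and move the spare to the new register. Thus $O(D)$ instructions evaluate the circuit at $\theta=\vartheta$.

*The tests.* At time $0$ the system is at rest with $X=0$. Begin with $q$ open rounds, taking for $\mathcal S$ in the $i$-th round the single register of $\psi_i$. By (5), these registers then hold values $y_1,\dots,y_q$, which are fixed nonzero multiples of the $q$ free parameters. All other registers are empty.

Continue with the instructions above, each implemented by Lemma 3, and finish with an idle round. This takes $O(D\mu^2)$ rounds of length $2\mu+h$, which gives the bound on $N$. The final idle round ensures property 1.

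There are $2N-q$ tests. By Lemma 2, their solution space is mapped isomorphically onto the $q$-dimensional space of vectors $y$. This proves property 2.

Let $c_i$ be the register of the $i$-th output. The factors $\gamma$ of Lemma 3 are scalars, so they commute with all instructions. Hence, on the solution space, $x_{c_i}(N)$ is a fixed nonzero multiple of $[M(\vartheta)y]_i$. Since the $\vartheta_l$ are algebraically independent, a minor of $M(\vartheta)$ vanishes exactly when the corresponding minor of $M(\theta)$ does. This proves property 3. ∎

We now place the twin system inside a Christmas tree.

**Theorem 2 (Universality of Christmas trees).** There is an absolute constant $C_0$ with the following property. Let the $p\times q$ matrix $M(\theta)$ be computed by a linear circuit of size $D$. Let $r,s\ge1$ satisfy one of the conditions

- (A) $r$ does not divide $s$;
- (B) $r$ divides $s$ and $s\ge C_0\,rD^4$.

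Then one can construct, in time polynomial in $D$, $r$ and $s$, a Christmas tree $\Gamma$ of type $(r,s)$, a set $\mathcal B$ of its nodes, and distinct nodes $t_1,\dots,t_p\notin\mathcal B$, such that
$$\rho_\Gamma\big(\mathcal B\cup\{t_i:i\in\mathcal I\}\big)=|\mathcal B|+\operatorname{rank}[M]_{\mathcal I,:}\qquad\text{for all }\mathcal I\subseteq\{1,\dots,p\}.\tag{6}$$

*Proof.* In case (A), put $h=s/\gcd(r,s)$ and $\bar r=r/\gcd(r,s)\ge2$. In case (B), put $h=1$. Apply Lemma 4 with this $h$. Choose $C_0$ so that $N\le C_0D^4$ whenever $h=1$. Then $s\ge rN$ in case (B).

In both cases the $2N$ integers $rj$ and $rj+s$, for $1\le j\le N$, are distinct. Call them *active times*, and put $H=rN+s$.

*Step 1: the tree.* Take $\mu+2$ stems of length $H+r+s$ that share only the input node. Label these branches by the registers $c$ and by two symbols $\ast$ and $\circ$. Through the first state node of each branch $c$, add a cycle of length $r$, using $r-1$ new nodes. In the same way, add a cycle of length $s$ to branch $\ast$. Branch $\circ$ receives no cycle.

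The result is a Christmas tree $\Gamma$ of type $(r,s)$. Let $\alpha_c$ and $\beta$ be the weights of its cycles. Set $\delta=\beta^{\bar r}$ in case (A) and $\delta=0$ in case (B). Then $\chi(\alpha_c)\ne0$ for all $c$, as (4) requires.

*Step 2: nodes as linear forms.* Consider finitely supported sequences $w=(w(\tau))_{\tau\le H}$ over $\mathbb F$. Identify a series $\sum_{\ell\ge1}a_\ell z^\ell$ with the linear form
$$w\mapsto\sum_{\ell\ge1} a_\ell\,w(H+1-\ell).$$
This identification is linear and injective, so it preserves the dimensions in (1).

Let $(b,\tau)$ denote the node of depth $H+1-\tau$ on the stem of branch $b$. By (2), the nodes $(\circ,\tau)$, $(c,\tau)$ and $(\ast,\tau)$ correspond respectively to
$$w(\tau),\qquad \xi_c(\tau)=\sum_{i\ge0}\alpha_c^i\,w(\tau-ir),\qquad \zeta(\tau)=\sum_{i\ge0}\beta^i\,w(\tau-is).\tag{7}$$

*Step 3: initial conditions and inactive times.* Let $\mathcal B_0$ consist of the following nodes:

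- $(c,\tau)$, for every register $c$ and $-r<\tau\le0$;
- $(\ast,\tau)$, for $-s<\tau\le0$;
- $(\circ,\tau)$, for every inactive $\tau\in\{1,\dots,H\}$.

Every strand of $\mathcal B_0$ is a single node, and its gaps are distinct singletons. By Lemma 1, the forms of $\mathcal B_0$ are independent. Let $\mathcal W$ be their common kernel. For any set $\mathcal A$ of nodes,
$$\rho_\Gamma(\mathcal B_0\cup\mathcal A)=|\mathcal B_0|+\dim\operatorname{span}\{\text{forms of $\mathcal A$ restricted to }\mathcal W\}.\tag{8}$$

For $w\in\mathcal W$ and $\tau\ge1$, only active times contribute to the sums in (7). Indeed, the terms at nonpositive times add up to a multiple of a form of $\mathcal B_0$, and $w$ vanishes at inactive positive times.

Define
$$v'_j=w(rj),\qquad v_j=-\beta^{-1}w(rj+s),\qquad 1\le j\le N.$$
The map $w\mapsto(v,v')$ sends $\mathcal W$ onto $\mathbb F^{2N}$, because $\mathcal W$ contains every sequence supported on the active times. Use $(v,v')$ as the inputs of (4).

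*Step 4: recovering the twin system.* We claim that in case (A), on $\mathcal W$ and for $1\le j\le N$,
$$\xi_c(rj)=x'_c(j),\qquad \xi_c(rj+s)=-\beta\,x_c(j),\qquad \zeta(rj+s)=\beta\,\eta(j).\tag{9}$$
The first two identities hold because the two families of active times lie in different residue classes modulo $r$.

For the third, the time $rj+s-is$ is congruent to $s$ modulo $r$ exactly when $i=a\bar r$ for an integer $a$. It is congruent to $0$ exactly when $i=a\bar r+1$. Since $\bar rs=rh$, these times are $r(j-ah)+s$ and $r(j-ah)$ respectively. Hence
$$\zeta(rj+s)=\sum_{a\ge0:\ j-ah\ge1}\beta^{a\bar r}\big(-\beta v_{j-ah}+\beta v'_{j-ah}\big)=\beta\,\eta(j).$$

In case (B), all the active times $rj$ precede all the active times $rj+s$, and $rj-s\le0$. The first identity of (9) is therefore unchanged. So is the third, since $\zeta(rj+s)=\beta(v'_j-v_j)$ and $\delta=0$. The second becomes
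$$\xi_c(rj+s)=-\beta\,x_c(j)+\alpha_c^{\,j+s/r-N}\,x'_c(N).\tag{10}$$

*Step 5: the targets.* Assign nodes to samples as follows.

| Sample | $v'_j$ | $v_j$ | $x'_c(j)$ | $x_c(j)$ | $\eta(j)$ |
|---|---|---|---|---|---|
| Node | $(\circ,rj)$ | $(\circ,rj+s)$ | $(c,rj)$ | $(c,rj+s)$ | $(\ast,rj+s)$ |

These nodes are distinct and lie outside $\mathcal B_0$. Let $\mathcal B_1$ consist of the nodes of the samples tested in Lemma 4, and put $\mathcal B=\mathcal B_0\cup\mathcal B_1$. Let $t_i$ be the node of $x_{c_i}(N)$. By property 1 of Lemma 4, $t_i\notin\mathcal B$.

On $\mathcal W$, the form of each node in the table is a nonzero multiple of its sample, apart from the extra term in (10). That term changes no span containing the forms of $\mathcal B_1$, because every $x'_c(N)$ is tested.

Since $w\mapsto(v,v')$ is onto, we can compute the dimension in (8) in the twin system. By properties 2 and 3 of Lemma 4, for $\mathcal A=\mathcal B_1\cup\{t_i:i\in\mathcal I\}$ it equals $|\mathcal B_1|+\operatorname{rank}[M]_{\mathcal I,:}$. This proves (6). The tree has $O(D(rN+s))$ nodes, and every step of the construction takes polynomial time. ∎

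**Remark 1.** Removing the cycle of length $s$ from branch $\ast$ leaves an elementary Christmas tree. For $(r,s)=(2,1)$, this amounts to deleting one edge. Moreover, $\Gamma$ depends only on the integers $\mu,N,r,s$, so all other information about $M$ is carried by the choice of targets.

**Corollary 1 (Christmas trees simulate all networks).** Let $\Sigma$ be a structured system with any number of inputs. One can construct in polynomial time a Christmas tree $\Gamma$ of type $(2,1)$, a set $\mathcal B$ of its nodes, and an injective map $\iota$ from $\mathcal X$ to the nodes outside $\mathcal B$, such that
$$\rho_\Gamma(\mathcal B\cup\iota(\mathcal T))=|\mathcal B|+\rho_\Sigma(\mathcal T)\qquad\text{for all }\mathcal T\subseteq\mathcal X .$$
In particular, $\mathcal T$ is structurally target controllable in $\Sigma$ if and only if $\mathcal B\cup\iota(\mathcal T)$ is structurally target controllable in $\Gamma$.

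*Proof.* Apply Theorem 2 to $M=[B\ AB\ \cdots\ A^{n-1}B]$. ∎

Applying Theorem 2 to $C[B\ AB\ \cdots\ A^{n-1}B]$ covers structural output controllability with a structured output matrix $C$ in the same way.

**Corollary 2 (Dichotomy by cycle lengths).** Fix a nonempty set $\mathcal L$ of positive integers. Consider the problem of deciding structural target controllability in unnested Christmas trees whose cycle lengths lie in $\mathcal L$.

1. If $|\mathcal L|=1$, the problem is solvable in deterministic polynomial time.
2. If $|\mathcal L|\ge2$, the problem is equivalent to Edmonds' problem under polynomial-time many-one reductions. This remains true if nested cycles are allowed.

In the second case, if uncontrollable target sets have polynomial-size certificates verifiable in polynomial time, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas.

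*Proof.* The first statement follows from Theorem 1.

For the second, choose $r>s$ in $\mathcal L$, so that condition (A) holds. Apply Theorem 2 to a $p\times p$ instance $M(\theta)$ of Edmonds' problem. By (6), the set $\mathcal B\cup\{t_1,\dots,t_p\}$ is structurally target controllable exactly when $\det M\ne0$.

Conversely, take any structured system and any target set $\mathcal T$. Let $C$ select the rows in $\mathcal T$, and let $Y$ be an $nm\times|\mathcal T|$ matrix of new indeterminates. Let $J$ be the $n\times n$ lower shift matrix and $e_n$ the last canonical vector. Taking a Schur complement gives
$$\det\begin{bmatrix}I_{nm}&0&-Y\\-I_n\otimes B&I_{n^2}-J\otimes A&0\\0&e_n^\top\otimes C&0\end{bmatrix}=\det\big(C[A^{n-1}B\ \cdots\ AB\ \ B]\,Y\big).$$
The matrix on the left is an instance of Edmonds' problem. The right side is nonzero exactly when $\mathcal T$ is structurally target controllable.

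The final assertion follows from the first reduction and Proposition 1. ∎

**Corollary 3 (Target matroids).** For a finite matroid, the following are equivalent.

1. It is representable over $\mathbb Q$.
2. It is isomorphic to a minor of the target matroid of a Christmas tree of type $(2,1)$.
3. It is isomorphic to a minor of the target matroid of a structured system.

In particular, some Christmas tree of type $(2,1)$ has no linking criterion, whatever the size of the auxiliary graph.

*Proof.* Assume 1, and represent the matroid by the rows of an integer matrix $M$. By (6), contracting $\mathcal B$ in the target matroid of $\Gamma$ and restricting to $t_1,\dots,t_p$ gives the row matroid of $M$. This proves 2, which implies 3.

Assume 3. Choose rational edge weights at which none of the finitely many nonzero minors of the controllability matrix vanishes. This represents the target matroid over $\mathbb Q$. Representability passes to minors, so 1 holds.

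For the last assertion, take the cycle matroid of $K_4$ and apply Proposition 2. ∎

**Remark 2.** These results concern exact, deterministic characterizations. Random substitution still decides structural target controllability in polynomial time with small error probability. For unnested trees with arbitrary cycle lengths, Theorem 1 still estimates the generic rank within a factor of two.

## VI. Conclusions

We have addressed the two questions raised in [1]. For elementary Christmas trees, structural target controllability is a matching condition on the gaps between targets. For general Christmas trees, it is equivalent to the problem for arbitrary networks and to Edmonds' problem, already when a single self-loop is added to an elementary tree with 2-cycles.

The reason is that the extra cycle couples two copies of one diagonal system. Target nodes can then address individual modes and run linear circuits on them. As a result, Christmas trees admit no linking criterion in general, and any deterministic polynomial-time test for them would give such a test for every network.

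Two restricted cases are not treated here. Theorem 1 does not cover nested cycles of a common length, and Theorem 2 does not cover a single extra cycle whose length is a fixed multiple of $r$. Example 2 shows that the matching condition already fails in the latter case.
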